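# Errors versus Probes in Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interactive collaborative filtering, $n$ users learn their binary grades for $m$ objects by probing a few objects each and sharing the results. A user is $(\alpha,D)$-prevalent if an $\alpha$ fraction of the users are within Hamming distance $D$ of her. Nisgav and Patt-Shamir reconstruct the grades of such users with $2D$ errors using $\tilde O(D/\alpha)$ probes per user, when $m\le n$. We determine how far this can be improved. For integers $1\le t\le D$, the number of probes per user needed to make fewer than $D+t$ errors is
$$\frac{D}{\alpha t}+\min\Big\{\frac{D^2}{t^2},\,D^{2/3}\Big\}$$
up to factors polylogarithmic in $n$, provided that users are honest, $\alpha$ is below an absolute constant, and $D^2/(\alpha t)\le m\le n$. In this range, at most $D$ errors cost $\tilde\Theta(D/\alpha)$ probes, so a linear dependence on $D$ is unavoidable. The main lower bound uses moment matching to hide all the neighbors of a user. The matching algorithms run in polynomial time and work for every $\alpha$ and every $m\le n$.

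## 1 Introduction

An interactive recommender system serves $n$ users, each of whom likes or dislikes each of $m$ objects. Nobody knows these grades in advance. A user discovers one of her grades by a *probe*, whose result becomes public. The system must estimate all grades while keeping small its *probe complexity*, the largest number of probes made by one user. Other people's probes help a user only if some of them resemble her. Following Nisgav and Patt-Shamir [10], we call a user *$(\alpha,D)$-prevalent* if at least $\alpha n$ users disagree with her on at most $D$ objects each, and we require good estimates only for such users.

Two algorithms are given in [10]. For $m\le n$, Algorithm **S** makes at most $2D$ errors with $O(\frac D\alpha\log^2 n)$ probes, and Algorithm **A** makes $O(D)$ errors with $O(\frac1\alpha\log^3 n)$ probes. Making fewer than $D$ errors can require $\Omega(m/D)$ probes (see Section 2). This leaves open the range between $D$ and $2D$ errors. It also leaves open whether a probe complexity that grows with $D$ is ever necessary in that range.

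**Our contribution.** Let $Q$ be the least probe complexity of an algorithm that, on every instance, with probability at least $2/3$, makes fewer than $D+t$ errors for every $(\alpha,D)$-prevalent user. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n$.

**Theorem 1.** *There is a constant $\alpha_0>0$ such that for all $\alpha\le\alpha_0$, all integers $1\le t\le D$, and all $D^2/(\alpha t)\le m\le n$,*
$$Q=\tilde\Theta\Big(\frac{D}{\alpha t}+\min\Big\{\frac{D^2}{t^2},\,D^{2/3}\Big\}\Big).$$
*The upper bound holds for every $\alpha$ and all $1\le t\le D\le m\le n$.*

Under the hypotheses of the theorem, we obtain three consequences.

- At most $D$ errors ($t=1$) cost $\tilde\Theta(D/\alpha)$ probes. Thus the error bound of Algorithm **S** can be halved at nearly the same cost, and then only logarithmic factors can be saved.
- For $D^{-1/3}\le\varepsilon\le1$, fewer than $(1+\varepsilon)D$ errors cost $\tilde\Theta(\frac1{\alpha\varepsilon}+\frac1{\varepsilon^2})$ probes. In particular, the accuracy of **S** is available at the cost of **A**, up to logarithmic factors.
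- For constant $\alpha$ the trade-off has the plateau shown below. Near $D^{2/3}$ probes, a polylogarithmic increase in the budget lowers the excess error from about $D^{2/3}$ to about $D^{1/3}$.

| Excess $t$ | $1\le t\le D^{1/3}$ | $D^{1/3}\le t\le D^{2/3}$ | $D^{2/3}\le t\le D$ |
|---|---|---|---|
| Probes | $\tilde\Theta(D/t)$ | $\tilde\Theta(D^{2/3})$ | $\tilde\Theta(D^2/t^2)$ |

Our algorithms allow any number of honest users who are not prevalent. When $D\ge4t\log n$, our lower bounds hold even if all users are prevalent. We do not treat dishonest users, and we do not determine $Q$ for $m<D^2/(\alpha t)$.

**Related work.** The interactive model originates with Drineas et al. [4]. Awerbuch et al. [2] solved reconstruction for $D=0$, and Alon et al. [1] handled $D>0$. Gilbert et al. [5] obtained $O(D)$ errors while tolerating a limited number of dishonest users. To our knowledge, the bounds of [10] are the best published ones for our problem. The lower bounds recorded there, $\Omega(m/(\alpha n))$ and $\Omega(\log n/\alpha)$, do not grow with $D$. Steinhardt et al. [13] study the related task of finding highly rated items among adversarial raters, with a guarantee that is not relative to $D$.

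Several of our tools come from other areas. Hiding a point mass by matching moments is the method behind lower bounds for support size estimation [11, 14]. The coefficients we use for this are those of Špalek's dual polynomial for OR [12]. The term $D^2/t^2$ is the analogue of Kääriäinen's lower bound for agnostic active learning [8]. Our general algorithm isolates small regions of disagreement and samples them densely, an idea also used by Hanneke [6] for a known hypothesis class. Here the hypotheses are other users' vectors, which are unknown and can be probed only a few times each. Bousquet and Zhivotovskiy [3] profit from abstaining where nearly optimal classifiers disagree, and Lemma 9 profits similarly from probing there.

**Organization.** Section 2 fixes the model. Sections 3 and 4 prove the two lower bounds. Section 5 gives a simple algorithm with at most $D$ errors, and Section 6 gives the algorithm for general $t$.

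## 2 Preliminaries

**Instances.** There is a set $P$ of $n$ users and a set $O$ of $m$ objects. We identify the preference vector of user $i$ with the set $A_i\subseteq O$ of objects she likes, so the distance between two users is $|A_i\triangle A_k|$. Let $P(i)=\{k:|A_i\triangle A_k|\le D\}$. User $i$ is *prevalent* if $|P(i)|\ge\alpha n$. Throughout, $1\le t\le D\le m\le n$ are integers, $1/n\le\alpha\le1$, and $\log$ is to base 2.

**Outputs.** User $i$ outputs a set $z\subseteq O$ and makes $|z\triangle A_i|$ errors. "With high probability" (w.h.p.) means with probability $1-n^{-c}$, where the constant $c$ can be made as large as desired.

**Algorithms.** The instance is fixed before the execution, and all parameters are known. Each probe may depend on public random coins and on all earlier results. An algorithm has probe complexity $q$ if no user ever makes more than $q$ probes. When we bound a probe count w.h.p., a user who reaches the bound simply stops.

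**Simple bounds.** Suppose that all users but one like nothing, and the last likes a random one of $\lfloor m/D\rfloor$ disjoint blocks of $D$ objects. She is prevalent. An output has fewer than $D$ errors only if more than half of it lies in her block, and this holds for at most one block. So with $q$ probes she makes fewer than $D$ errors with probability at most $(q+1)/\lfloor m/D\rfloor$. This is why we take $t\ge1$.

If $m\ge4D$, an algorithm with no probes makes at least $m/2\ge D+t$ errors, with probability at least $1/2$, either when all vectors are $\emptyset$ or when all are $O$. In the lower bounds we may therefore assume $q\ge1$.

## 3 Lower bound: Linear dependence on $D$

In this section we prove the term $D/(\alpha t)$. User 1 likes one block of $D+t$ objects, and each of her neighbors likes only about $t$ objects of that block. To make fewer than $D+t$ errors, she must learn something about which block is hers. The remaining users like sparse random sets, with densities chosen to cancel the trace of her neighbors.

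**Tool: Coefficients with vanishing moments.** The following lemma is a reformulation of Špalek's construction [12].

**Lemma 1.** *Let $k\ge2$ and $\mathcal S=\{0,2\}\cup\{1,4,9,\dots,k^2\}$. There are reals $(c_s)_{s\in\mathcal S}$ with $c_0=1$ and $\sum_{s\ne0}|c_s|\le26$, such that $\sum_s c_sf(s)=0$ for every polynomial $f$ of degree at most $k$.*

*Proof:* Put $c_s=\prod_{s'\ne0}(-s')\big/\prod_{s'\ne s}(s-s')$, with products over $\mathcal S$. Then $\sum_sc_sf(s)$ is a multiple of the divided difference of $f$ at $k+2$ points, so it vanishes. Moreover,
$$|c_{r^2}|=\frac{4\,(k!)^2}{(k+r)!\,(k-r)!\,|r^2-2|}\le\frac8{r^2},\qquad |c_2|=\prod_{r=1}^k\frac{r^2}{|r^2-2|}\le2\prod_{r\ge3}\frac{r^2}{r^2-4}=12,$$
and $12+8\pi^2/6<26$. ∎

We also use the Chernoff bound $\Pr[Z\ge R]\le2^{-R}$, valid for binomial $Z$ and $R\ge6\,\mathbb EZ$.

**Construction.** Let $\alpha\le\alpha_0=1/30000$ and $m\ge D^2/(\alpha t)$. Note that $n\ge1/\alpha\ge30000$. Suppose that $1\le q\le cD/(\alpha t\log^3n)$, where $c$ is a small constant. Set
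$$k=\lceil2\log n\rceil,\qquad b=\lfloor D/t\rfloor+1,\qquad N=20q,\qquad\beta=20\alpha,\qquad\rho=\frac{400\beta k}{b}.$$
For $c$ small enough we have $N(D+t)\le m$ and
$$qk^2\rho\le1/1000.\tag{1}$$

Take disjoint *blocks* $T_1,\dots,T_N$ of $D+t$ objects each. Split each block into $b$ *cells* with sizes in $[t,2t)$. Every preference vector will be a union of cells, which we view as a point $x\in\{0,1\}^{Nb}$. Let $|x_J|$ be the number of cells of block $J$ that are on in $x$. For $s\in\mathcal S$ define three distributions.

- $B_s$: every cell is on independently with probability $s\rho$.
- $B_s^J$: draw from $B_s$, and then turn on a uniformly random cell of block $J$.
- $\tilde B_s^J$: the distribution $B_s^J$ conditioned on $|x_J|\le6bs\rho+2k$.

The conditioning event has probability at least $1-2^{-k}$, and probability 1 when $s=0$. Finally, let
$$\mu=w_0B_0+\sum_{s\ne0}\frac{|c_s|}{52}B_s,\qquad\mu_J=\mu+\beta\sum_{s\in\mathcal S}c_s\tilde B_s^J,$$
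where $w_0\ge1/2$ is chosen so that $\mu$ has mass 1. In the hard instance, $J$ is uniform, user 1 likes exactly $T_J$, and the other users are drawn independently from $\mu_J$.

**Analysis.** We first check that $\mu_J$ is a distribution and that it supplies neighbors for user 1.

**Lemma 2.** *$\mu_J$ is a probability distribution, and pointwise $\frac12B_0+\beta B_0^J\le\mu_J\le2\mu+\beta B_0^J$.*

*Proof:* The total mass is 1 because $\sum_sc_s=0$. Let $s\ge1$. If we draw from $B_s$ and turn on cell $j$, we obtain $x$ with probability $x_jB_s(x)/(s\rho)$. Hence $B_s^J(x)=B_s(x)|x_J|/(bs\rho)$, and
$$\beta\tilde B_s^J\le2\beta\Big(6+\frac{2k}{b\rho}\Big)B_s=\Big(12\beta+\frac1{100}\Big)B_s\le\frac1{52}B_s.$$
So for $s\ne0$, the term $\beta c_s\tilde B_s^J$ is dominated in absolute value by the corresponding term of $\mu$. ∎

Next we show that the probes of one user reveal almost nothing about $J$.

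**Lemma 3.** *For every $J$ and every decision tree of depth at most $q$, the distributions of the leaf reached under $\mu$ and under $\mu_J$ have $\ell_1$ distance at most $2^{-k}$.*

*Proof:* First replace each $\tilde B_s^J$ by $B_s^J$, and fix the cell $j$ that is turned on. The tree becomes a tree on the other cells. We may assume that it reads exactly $q$ distinct cells on every path, since refining leaves cannot decrease an $\ell_1$ norm.

When cells are on with probability $p$, a leaf $v$ with $h$ positive answers has probability $f_v(p)=p^h(1-p)^{q-h}$. There are $\binom qh$ such leaves. So the absolute values of the coefficients of $p^d$, summed over all leaves, equal the coefficient of $p^d$ in $(1+2p)^q$. This is at most $(2q)^d$. Lemma 1 cancels all terms with $d\le k$, and (1) gives
$$\sum_v\Big|\sum_sc_sf_v(s\rho)\Big|\le26\sum_{d>k}(2qk^2\rho)^d\le26\cdot2^{-k}.$$
Averaging over $j$ preserves this bound. Conditioning changes each $B_s^J$ with $s\ne0$ by at most $2\cdot2^{-k}$ in $\ell_1$. The total distance is thus at most $78\beta2^{-k}\le2^{-k}$. ∎

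We can now prove the first lower bound.

**Theorem 2.** *There is a constant $c>0$ with the following property. Let $\alpha\le\alpha_0$ and $D^2/(\alpha t)\le m\le n$. For every algorithm with probe complexity $q\le cD/(\alpha t\log^3n)$, there is an instance in which some prevalent user makes at least $D+t$ errors with probability at least $1/2$. If $D\ge4t\log n$, the instance can be chosen so that all users are prevalent.*

*Proof:* Let $\mathcal F$ be the event that user 1 probes no object of $T_J$ and outputs a set $z$ with $|z\triangle T_J|\ge D+t$.

Suppose first that user 1 likes nothing and the others are drawn from $\mu$. The execution is then independent of $J$. User 1 probes at most $q$ blocks. Also, $|z\triangle T_J|<D+t$ requires $|z\cap T_J|>|z|/2$, which holds for at most one $J$. Hence $\Pr[\mathcal F]\ge1-(q+1)/N\ge0.9$.

Now switch the other users from $\mu$ to $\mu_J$, one at a time. Given $J$, the coins and all the remaining vectors, the execution is a decision tree of depth at most $q$ on the vector being switched. By Lemma 3, $\Pr[\mathcal F]$ drops by at most $n2^{-k}\le1/n$ in total. Finally, give user 1 the vector $T_J$. The execution is unchanged until she probes $T_J$, so $\Pr[\mathcal F]$ is unchanged.

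By Lemma 2, each other user likes exactly one cell of $T_J$, and nothing else, with probability at least $\beta$. Such a user is within distance $D$ of user 1. The expected number of them is at least $10\alpha n\ge10$, so by the Chernoff bound user 1 is prevalent with probability at least $0.98$. Averaging over instances proves the first claim.

For the second claim, the same calculation shows that with probability at least $0.98$ there are at least $\alpha n$ users who like nothing. Under each $B_s$, the expected number of cells that are on is at most $Nbk^2\rho\le b/50\le D/(25t)$. So under $\mu$ this number exceeds $D/(2t)$ with probability at most $2^{-D/(2t)}\le n^{-2}$. By the upper bound in Lemma 2, with probability at least $1-2/n$ every user other than user 1 likes at most $D$ objects. All these events and $\mathcal F$ hold together with probability more than $0.8$, and then all users are prevalent. ∎

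## 4 Lower bound: Choosing between two tastes

The second term arises even when all other users' vectors are known. User 1 lies slightly closer to one of two popular tastes. With $q$ probes she cannot detect a gap much smaller than $D/\sqrt q$, while her probes directly correct at most $q$ errors. These quantities meet at $q=D^{2/3}$.

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $\alpha\le1/3$ and $4D\le m\le n$. For every algorithm with probe complexity $q\le c\min\{D^2/t^2,D^{2/3}\}$, there is an instance in which all users are prevalent and some user makes at least $D+t$ errors with probability at least $2/5$.*

*Proof:* Assume $q\ge1$ and let $g=2(t+q+\lceil9\sqrt D\rceil)$. The hypothesis gives $qg^2/D^2=O(c)$. For small $c$ it follows that $D$ is large, $g\le D$ and $q\le D/2$.

Fix a set $U$ of $M=2D+g\le3D$ objects. Split the users other than user 1 evenly between the vectors $\emptyset$ and $U$. User 1 likes a uniformly random subset of $U$, of size $D$ in case 0 and of size $D+g$ in case 1. In both cases all users are prevalent.

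Fix the coins. Only the probes of user 1 in $U$ carry information, and we may assume that she makes exactly $q$ distinct ones. After any history, the probabilities of a positive answer in the two cases lie in $[1/6,5/6]$ and differ by at most $g/D$. By the chain rule, the Kullback–Leibler divergence between the two transcripts is $O(qg^2/D^2)$. By Pinsker's inequality, their total variation distance is at most $1/10$ for small $c$.

Fix a transcript with $\sigma$ positive answers. It determines the output. An unprobed object of $U$ is liked with probability $(D-\sigma)/(M-q)$ in case 0 and $(D+g-\sigma)/(M-q)$ in case 1. Whichever grade is output for it, the two error probabilities sum to at least $(M-2q)/(M-q)$. So in one of the cases, the expected number of errors on unprobed objects of $U$ is at least
$$M/2-q\ge D+t+9\sqrt D.$$
This number of errors is a constant minus twice a hypergeometric variable, so its variance is at most $M\le3D$. By Chebyshev's inequality it is at least $D+t$ with probability at least $26/27$.

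Summing over transcripts, the failure probabilities of the two cases add up to at least $\frac9{10}\cdot\frac{26}{27}>\frac45$. Averaging over the coins and the instances completes the proof. ∎

## 5 Algorithm H: At most $D$ errors

In this section we match Theorem 2 for $t=1$ by extending Algorithm **S**.

**Tool: Known reconstruction algorithms.** We use two published results, stated for $m\le n$.

- Algorithm **E** ([2], in the form of [10, Theorem 1]) takes a set of objects and a popularity $\alpha'$, and uses $O(\log n/\alpha')$ probes. W.h.p. it returns the exact grades on that set to every user who shares them with at least $\alpha'n$ users.
- Algorithm **S** [10, Theorem 2] uses $O(\frac D\alpha\log^2n)$ probes, and w.h.p. makes at most $2D$ errors for every prevalent user. Its assumption $D=o(m/\log n)$ is harmless, since for $D\ge m/\log^2n$ users can afford to probe everything.

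**Algorithm description.** Algorithm **S** runs **E** on the parts of a random partition, always with the same popularity. It gives no guarantee for objects on which a user is in the minority among her neighbors. Algorithm **H** (for "harmonic") makes the popularity proportional to the index of the part. An object on which a $p$ fraction of the neighbors agree with the user is then recovered with probability roughly proportional to $p$, while the costs of the parts form a harmonic sum.

> **Algorithm H.** Let $S=4D$.
>
> 1. Run **S**, giving each user $i$ an estimate $z_i$.
> 2. Repeat $\Theta(\log n)$ times:
>    - (a) Place each object independently in a uniformly random one of $O_1,\dots,O_S$.
>    - (b) For each $s$, run **E** on $O_s$ with popularity $\alpha s/(2S)$.
>    - (c) For each $s$, user $i$ probes, one by one, the objects of $O_s$ on which her output from **E** differs from $z_i$. She corrects $z_i$ as she goes, and leaves $O_s$ at the first probe that confirms $z_i$.
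>
> A user who has made $2D$ corrections skips Step 2(c) from then on.

**Analysis.** Step 2(c) never creates an error, and it removes all errors in $O_s$ if **E** is correct there. There are polynomially many calls to **E**, so we may assume that all of them meet their guarantee.

**Lemma 4.** *If a prevalent user starts an iteration with $D+e$ errors, where $1\le e\le D$, then with probability at least $1/48$ she corrects at least $e/8$ of them.*

*Proof:* Let $X$ be the error set of user $i$, and let $p_j$ be the fraction of $P(i)$ that agrees with her on object $j$. Her average distance to $P(i)$ is at most $D$. Hence $\sum_{j\in X}(1-p_j)\le D$, that is, $\sum_{j\in X}p_j\ge e$.

Let $I_j$ indicate that $j$ lands in a part with index $s\le p_jS$. These indicators are independent, and
$$\nu:=\mathbb E\sum_{j\in X}I_j\ge e-\frac{|X|}S\ge e-\frac12\ge\frac e2.$$
Condition on $j$ landing in such a part $O_s$. A member of $P(i)$ who agrees with $i$ on $j$ disagrees with her somewhere in $O_s$ with probability at most $D/S=1/4$. By Markov's inequality, with probability at least $1/2$ there are at least $p_j\alpha n/2\ge\alpha sn/(2S)$ users who agree with $i$ on all of $O_s$. In that case $j$ is corrected.

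Let $Z\le\sum_{j\in X}I_j$ count the objects corrected in this way. Then $\mathbb EZ\ge\nu/2$ and $\mathbb EZ^2\le\nu^2+\nu\le3\nu^2$. The Paley–Zygmund inequality gives $\Pr[Z\ge\nu/4]\ge1/48$. ∎

**Theorem 4.** *For $m\le n$, Algorithm **H** w.h.p. makes at most $D$ errors for every prevalent user. Its probe complexity is $O(\frac D\alpha\log(2D)\log^2n)$.*

*Proof:* By Lemma 4, each iteration multiplies the expectation of $\max\{0,|z_i\triangle A_i|-D\}$ by at most $383/384$. This integer starts at no more than $D\le n$, so w.h.p. it ends at zero. Step 2(b) costs $\sum_{s\le S}O(S\log n/(\alpha s))$ probes per iteration. Step 2(c) costs at most $S$ probes per iteration, plus at most $2D$ corrections overall. ∎

## 6 Algorithm W: The whole trade-off

In this section we match both lower bounds for every $t$. Estimating distances to within $t$ calls for sampling objects at a rate of about $D/t^2$. A user can afford this rate only on $\tilde O(D)$ objects. We therefore give users small *windows* of objects, and show that discarding what lies outside the windows does little harm. A final repair step uses each user's own probes to get below an excess of $D^{2/3}$.

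**Tool: Sampling.** Let $\lambda=\lceil C\log n\rceil$ for a large constant $C\ge2600$. By Bernstein's inequality, a sum of independent indicators with mean $\nu$ deviates from $\nu$ by at most
$$\sqrt{\lambda\nu}+\lambda\le\nu/100+26\lambda,\tag{2}$$
except with probability $2e^{-\lambda/2}$. The same statement holds for any positive value in place of $\lambda$.

A *sample at rate $p$* contains each element independently with probability $\min\{1,p\}$. It estimates the size $x$ of a fixed set to within $\sqrt{\lambda x/p}+\lambda/p$. At rate $2600\lambda/\tau$ the error is at most $(x+\tau)/100$, and we call such an estimate *$\tau$-accurate*. If $x\le r$ have $\tau$-accurate estimates $\hat x$ and $\hat r$, then
$$\Big|\frac{\hat x}{\hat r+\tau}-\frac x{r+\tau}\Big|\le\frac1{40}.\tag{3}$$
Every step below uses fresh samples. Except where Lemma 7 says otherwise, each sample is applied to polynomially many sets that are determined before it is drawn. We assume that all these estimates succeed.

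**The centered problem.** We first solve a special case. There are at most $n$ users, and a probe by user $k$ tests membership in a set $Y_k\subseteq O$. The parameters are integers $1\le a\le n$ and $\Delta\le n^{O(1)}$, and a real $\tau$ with $\lambda^2\le\tau\le\Delta$.

For $d\le2\Delta$, call user $i$ *$d$-supported* if $|Y_i|\le\Delta$ and there are $a$ users $k$, her *helpers*, with $|Y_k|\le\Delta$ and $|Y_k\triangle Y_i|\le d$. The goal is a short list that contains a set close to $Y_i$.

For sets of objects $R$ and $T$, define
$$\varphi(R,T)=\frac{|R\cap T|}{|R|+\tau}.$$
Call $R$ *cheap* for $i$ if $\varphi(R,Y_i)\le1/2$, and *valuable* otherwise. A valuable set has more than $\tau$ elements. Removing a cheap subset $R$ from a set $Y$ increases its distance to $Y_i$ by at most $\tau$:
$$|(Y\setminus R)\triangle Y_i|=|Y\triangle Y_i|+2|R\cap Y_i|-|R|\le|Y\triangle Y_i|+\tau.\tag{4}$$

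We shall grow windows in rounds. The part of a helper's set outside the window is her *residual*. A residual *shrinks* in a round if it loses at least a quarter of its elements. Let $\ell=\lceil4(1+\log_{4/3}m)\rceil+1$.

**Lemma 5.** *Let $K$ be a nonempty set of users whose residuals never gain elements. Suppose that in each of $\ell$ rounds, all but at most $|K|/4$ of their valuable residuals shrink. Then at the start of some round, at least half of their residuals are cheap.*

*Proof:* Otherwise more than $|K|/4$ nonempty residuals shrink in every round. But each residual can shrink at most $1+\log_{4/3}m$ times while nonempty, contradicting the choice of $\ell$. ∎

**Tool: Objects that occur in many small sets.**

**Lemma 6.** *Suppose that each user $k$ can probe a set $R_k\subseteq O$, and let $y\ge1$ and $0<b\le n$. With $\tilde O(n/b)$ probes we can find, w.h.p., a set of at most $18ny/b$ objects that contains every object lying in at least $b$ of the sets $R_k$ of size at most $y$.*

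*Proof:* Start with $U=O$. While $|U|>18ny/b$, put $\sigma=b|U|/(18n)>y$ and do the following.

Each user estimates $|R_k\cap U|$ $\sigma$-accurately, and *passes* if the estimate is at most $2\sigma$. All users with $|R_k|\le y$ pass, and all passing users have $|R_k\cap U|\le3\sigma$.

For each $j\in U$, sample the passing users to estimate, $b$-accurately, how many of their sets contain $j$. Keep $j$ in $U$ if the estimate is at least $b/2$. Every required object is kept. Every kept object lies in at least $b/3$ passing sets, so at most $9\sigma n/b=|U|/2$ objects are kept.

There are $O(\log n)$ iterations, each costing $O(\lambda|U|/\sigma+\lambda m/b+\lambda)=O(\lambda n/b)$ probes per user. ∎

**Tool: A public substitute for a user's set.** By definition, $Y_i$ covers more than half of every residual that is valuable for $i$. We do not know $Y_i$, but we can find a small set with nearly the same property.

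**Lemma 7.** *Let $W$ be a public set of $\tilde O(n\Delta/a)$ objects, and let $R_{ik}=Y_k\cap V_{ik}$ for public sets $V_{ik}\subseteq W$. With $\tilde O(n\Delta/(a\tau))$ probes we can compute sets $T_i\subseteq W$ of size at most $\Delta'=\lceil\Delta\ln(300n)\rceil$ such that w.h.p. the following holds. For each $i$ with $|Y_i|\le\Delta$, all but at most $a/16$ of the users $k$ whose $R_{ik}$ is valuable for $i$ satisfy $\varphi(R_{ik},T_i)\ge0.325$.*

*Proof:* All users probe one common sample of $W$ at rate $2600\lambda/\tau$. By (3), this estimates every $\varphi(R_{ik},Y_i)$ to within $1/40$. Let $G_i$ consist of the users $k$ whose estimate is at least $0.475$. It contains every $k$ with $R_{ik}$ valuable, and all its members have $\varphi(R_{ik},Y_i)\ge0.45$.

Next, each user probes her own independent sample of $W$ at rate $2600\lambda'/\tau$, where $\lambda'=\lambda(1+300\Delta'/a)$. The two samples cost
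$$\tilde O\Big(1+\frac{|W|}\tau+\frac{\Delta m}{a\tau}\Big)=\tilde O\Big(\frac{n\Delta}{a\tau}\Big)$$
probes. For every $T\subseteq W$, the second sample gives an estimate $\psi_{ik}(T)$ of $\varphi(R_{ik},T)$, formed as in (3).

Say that $k$ is *off* for $(i,T)$ if this estimate errs by more than $1/40$. For fixed $(i,T)$, users are off independently, each with probability at most $4e^{-\lambda'/2}$. With $f=\lceil a/300\rceil$, the probability that at least $f$ users are off is at most
$$(4ne^{-\lambda'/2})^f\le e^{-\lambda'f/4}\le e^{-\lambda(1+\Delta')/4}.$$
There are at most $(n+1)^{1+\Delta'}$ pairs $(i,T)$ with $|T|\le\Delta'$. So w.h.p. fewer than $a/300$ users are off for each such pair.

Each $\psi_{ik}$ is nonnegative and additive in $T$. Hence
$$g(T)=\sum_{k\in G_i}\min\{\psi_{ik}(T),0.4\}$$
is monotone and submodular. Let $T_i$ be the result of $\Delta'$ greedy steps for $g$, starting from $\emptyset$.

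The set $T^*=Y_i\cap W$ has at most $\Delta$ elements, and $g(T^*)\ge0.4(|G_i|-a/300)$. As in [9], submodularity implies that each greedy step closes at least a $1/\Delta$ fraction of the gap to $g(T^*)$. Therefore
$$g(T_i)\ge(1-e^{-\Delta'/\Delta})\,g(T^*)\ge0.4\,(|G_i|-2a/300).$$
So at most $16a/300$ members of $G_i$ have $\psi_{ik}(T_i)<0.35$. All other members, except those who are off, have $\varphi(R_{ik},T_i)\ge0.325$. Finally, $17a/300<a/16$. ∎

**Tool: Blending.** Let $G$ be a set of at least $a/8$ users, where each $k\in G$ can probe a set $F_k$. A *blend* of these sets decides on each object $j$ by choosing an independent uniform $k\in G$, and including $j$ if $j\in F_k$. Its expected distance to any fixed set equals the average distance of the sets $F_k$ to that set.

To form a blend, every user probes her own sample of $O$ at rate $8\lambda/a$. W.h.p. each object is probed by some member of $G$, and we choose one such member at random. By symmetry these choices are uniform and independent. The cost is $\tilde O(n/a)$ probes, and the same probes serve one blend for every user.

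**Algorithm description.** Each of Steps 1–3 starts with empty windows and grows them for $\ell$ rounds. We do not know which round is best for a given user. So for every $r\le\ell$ we run the subsequent steps with the windows held at the start of round $r$. This gives $\ell^3$ branches, each producing one candidate per user.

> **Algorithm W.** Let $w=\max\{\tau,\Delta^{2/3}\}$, $h=\ell\Delta'$ and $L=\lceil\log(\Delta/\tau)\rceil+1$. We may assume that there are at least $a$ users.
>
> 1. *A common window $W$.* In each round let $R_k=Y_k\setminus W$. For each $y\in\{2\tau,4\tau,\dots,2^L\tau\}$, apply Lemma 6 with $b=ay/(32L\Delta)$. Add all resulting objects to $W$.
> 2. *A window $H_k$ for giving help.* In each round apply Lemma 7 to $R_{ik}=R_k=(Y_k\cap W)\setminus H_k$. From a fresh sample of $W$, user $k$ estimates every $\varphi(R_k,T_i)$ to within $1/40$. She adds the $T_i$ with the largest estimate to $H_k$.
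> 3. *A window $C_i$ for receiving help.* In each round apply Lemma 7 to $R_{ik}=(Y_k\cap W\cap H_k)\setminus C_i$, and add $T_i$ to $C_i$.
> 4. *Comparison.* Let $Y_{ik}=Y_k\cap W\cap H_k\cap C_i$. Draw a common sample at rate $16\lambda h/w^2$. Each user $k$ probes its objects in $H_k\cup C_k$. User $i$ picks the $\lceil a/8\rceil$ users with the smallest estimates of $|Y_{ik}\setminus Y_i|-|Y_{ik}\cap Y_i|$, and lets $z_i$ be a blend of their sets $Y_{ik}$.
> 5. *Repair, only if $w>\tau$.* Start with $e=6w$, and repeat the following while $e\ge\tau$.
>    - (a) For user $i$, write $E=z_i\triangle Y_i$ and $F_k=(Y_k\cap W)\triangle z_i$. From a common sample of $W$ at rate $2600\lambda/\tau$, estimate $|F_k\cap E|/(|F_k|+e)$ for every $k$. Let $G$ be the set of users whose estimate is at least $0.475$.
>    - (b) If $|G|\ge a/8$, let $F$ be a blend of $(F_k)_{k\in G}$. If $F\ne\emptyset$, user $i$ probes a sample of $F$ at rate $e/|F|$ and corrects the errors she finds in $z_i$.
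>    - (c) Multiply $e$ by $3/4$.

Note that $z_i\subseteq W$ throughout, so $F_k\subseteq W$ and the estimates in Step 5(a) are available.

**Analysis.** We follow one supported user through the five steps.

**Lemma 8.** *Algorithm **W** uses $\tilde O\big(\frac{n\Delta}{a\tau}+\min\{\Delta^2/\tau^2,\Delta^{2/3}\}\big)$ probes. W.h.p., every $d$-supported user $i$ obtains a candidate within distance $d+9\tau$ of $Y_i$.*

*Proof:* By Lemma 6, $|W|=\tilde O(n\Delta/a)$. Steps 1–3, the blends and Step 5(a) cost $\tilde O(n\Delta/(a\tau))$ probes. Since $|H_k|,|C_k|\le h$, the sample in Step 4 costs $\tilde O(\Delta^2/w^2)$ probes. The corrections in Step 5(b) cost $\tilde O(w)$ probes, and are made only when $w=\Delta^{2/3}=\Delta^2/w^2$. This proves the probe bound. Now fix $i$ and her $a$ helpers.

*Step 1.* Consider a helper whose residual is valuable and does not shrink in some round. For one of the $L$ values of $y$ we have $y/2<|R_k|\le y$. More than half of $R_k$ lies in $Y_i$, so after the round the residual still contains more than $|R_k|/4>y/8$ objects of $Y_i$. By Lemma 6, each of these objects was in fewer than $b$ residuals of size at most $y$. So for each $y$ there are at most $\Delta b/(y/8)=a/(4L)$ such helpers, and at most $a/4$ in all. By Lemma 5 and (4), some branch has a set $K_1$ of at least $a/2$ helpers with
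$$|(Y_k\cap W)\triangle Y_i|\le d+\tau.\tag{5}$$

*Step 2.* If $\varphi(R_k,T_i)\ge0.325$, then the set $T$ chosen by user $k$ has $\varphi(R_k,T)\ge0.275$, so her residual shrinks. By Lemma 7, at most $a/16\le|K_1|/4$ valuable residuals fail to shrink in a round. By Lemma 5 and (4), some branch has a set $K_2$ of at least $a/4$ helpers with $|(Y_k\cap W\cap H_k)\triangle Y_i|\le d+2\tau$.

*Step 3.* Again at most $a/16\le|K_2|/4$ valuable residuals fail to shrink in a round. So in some branch at least $a/8$ helpers have $|Y_{ik}\triangle Y_i|\le d+3\tau$. We follow this branch.

*Step 4.* Both $i$ and $k$ probe the sampled objects of $H_k\cap C_i$. Each of the two sizes is at most $h$, so it is estimated to within $w/4+w^2/(16h)\le w/2$. Their difference equals $|Y_{ik}\triangle Y_i|-|Y_i|$. Hence every user picked by $i$ has $|Y_{ik}\triangle Y_i|\le d+3\tau+2w\le7\Delta$.

We have $w\ge\lambda^2$ and $w^2=w^{3/2}w^{1/2}\ge\lambda\Delta$. Applying (2) to the blend gives
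$$|z_i\triangle Y_i|\le d+3\tau+2w+\sqrt{7\lambda\Delta}+\lambda\le d+3\tau+6w.$$
If $w=\tau$, we are done.

*Step 5.* We claim that an iteration that starts with $|E|\le d+\tau+4e/3$ ends with $|E|\le d+\tau+e$. The premise holds for $e=6w$, and each conclusion is the next premise. The last value of $e$ is below $4\tau/3$, so the claim leaves at most $d+3\tau$ errors.

Errors are never added, so we may assume $|E|\ge d+\tau+e$. For $k\in K_1$ we have $F_k\triangle E=(Y_k\cap W)\triangle Y_i$, and (5) gives
$$2|F_k\cap E|-|F_k|=|E|-|F_k\triangle E|\ge e.$$
A $\tau$-accurate estimate is also $e$-accurate. So by (3), $G$ contains $K_1$, and every $k\in G$ has $|F_k\cap E|\ge0.45(|F_k|+e)$. Averaging over $G$ gives $\mathbb E|F\cap E|\ge0.45(\mathbb E|F|+e)$.

Since $e\ge2600\lambda$, inequality (2) shows that $|F\cap E|$ and $|F|$ are $e$-accurate estimates of their means. By (3), $|F\cap E|\ge0.425(|F|+e)$. The sample of $F$ therefore contains at least $0.425e$ errors in expectation, and at least $e/3$ w.h.p. This proves the claim. ∎

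To combine the candidates we cannot afford a selection procedure that loses a constant factor. The next lemma uses the fact that when two candidates are hard to tell apart, probing their difference uncovers many errors.

**Lemma 9.** *Let $q\ge64\lambda$. Given two estimates, the better of which has $e$ errors, a user can make $O(q)$ probes and obtain an estimate that w.h.p. has at most $e+\max\{0,\,16e\sqrt{\lambda/q}-q/4\}$ errors.*

*Proof:* Let $F$ be the set on which the estimates differ. If $|F|\le q$, probe all of it. Otherwise probe a sample of $F$ at rate $q/|F|$, choose the estimate with fewer observed errors, and correct those errors.

The two estimates have $x$ and $x'$ errors in $F$, where $x\le x'$ and $x+x'=|F|$. Both numbers are estimated to within $\gamma|F|$, where $\gamma=2\sqrt{\lambda/q}\le1/4$. Suppose the worse estimate is chosen. Then $x'-x\le2\gamma|F|\le|F|/2$, so $|F|\le4x\le4e$. The wrong choice thus adds at most $8\gamma e$ errors. Meanwhile at least $(q/|F|)(x'-\gamma|F|)\ge q/4$ errors are corrected. ∎

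We now reduce the general problem to the centered one, by grouping users with the bit-sampling hash of Indyk and Motwani [7].

**Lemma 10.** *Let $11\lambda^2\le t'\le\Delta_0\le8n$ and $d\le\Delta_0$. Suppose that every user $k$ holds a public estimate $u_k$, and call her* settled *if $|u_k\triangle A_k|\le\Delta_0$. Using*
$$\tilde O\Big(\frac{\Delta_0}{\alpha t'}+\min\big\{(\Delta_0/t')^2,\ \Delta_0^{2/3}\big\}\Big)$$
*probes, w.h.p. every settled user who has at least $\alpha n$ settled users within distance $d$ obtains an estimate with fewer than $d+t'$ errors.*

*Proof:* Sample the objects at rate $1/(12\Delta_0)$, and group together the users whose estimates agree on the sample. This needs no probes. Two estimates at distance more than $12\lambda\Delta_0$ share a group with probability at most $e^{-\lambda}$, so w.h.p. this never happens.

In each group choose one member's estimate $u$, and put $Y_k=A_k\triangle u$. Distances between members are unchanged, and settled members have $|Y_k|\le\Delta:=\lceil13\lambda\Delta_0\rceil$. Run **W** in all groups in parallel, with $a=\lceil\alpha n/2\rceil$ and $\tau=t'/11$, and replace each candidate $z$ by $z\triangle u$.

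Let $i$ be a user as in the statement. Each of her settled neighbors $k$ has $|u_i\triangle u_k|\le3\Delta_0$, and so is separated from her with probability at most $1/4$. By Markov's inequality, $i$ is $d$-supported in her group with probability at least $1/2$, up to the negligible event above. Repeat the whole procedure $\lambda$ times. By Lemma 8, w.h.p. one of her $M=\lambda\ell^3$ candidates has at most $d+9\tau$ errors.

Merge the candidates one after another using Lemma 9, with
$$q=64\lambda+\min\big\{\lambda(192M\Delta/\tau)^2,\ (768\Delta\sqrt\lambda)^{2/3}\big\}.$$
Whenever the better input has at most $12\Delta$ errors, a merge adds at most $\tau/M$ errors to that number. By induction from the merge in which the good candidate enters, the result has at most $d+10\tau<d+t'$ errors. ∎

We can now state the general upper bound.

**Theorem 5.** *For all $1\le t\le D\le m\le n$ and all $\alpha$, there is a polynomial-time algorithm that w.h.p. makes fewer than $D+t$ errors for every prevalent user, with probe complexity $\tilde O\big(\frac D{\alpha t}+\min\{D^2/t^2,D^{2/3}\}\big)$.*

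*Proof:* If $t<11\lambda^2$, use Theorem 4. Otherwise, call a user *clustered* if she belongs to a set of at least $\alpha n$ users of diameter at most $2D$. Every clustered user has at least $\alpha n$ clustered users within distance $2D$. If $i$ is prevalent, then all of $P(i)$, including $i$, is clustered.

We maintain the invariant that all clustered users are settled. Initially all estimates are empty, and $\Delta_0=8D\cdot2^r$ for the least integer $r\ge0$ with $\Delta_0\ge m$. While $\Delta_0>8D$, apply Lemma 10 with $d=2D$ and $t'=\Delta_0/4$. Clustered users then have fewer than $2D+\Delta_0/4\le\Delta_0/2$ errors, so we may halve $\Delta_0$. There are $O(\log n)$ such stages, each costing $\tilde O(1/\alpha)$ probes.

When $\Delta_0=8D$, apply Lemma 10 once more, with $d=D$ and $t'=t$. All steps take polynomial time. ∎

Theorems 2, 3 and 5 together prove Theorem 1.
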